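# Sharp pass bounds for the undersampled trace-ratio problem with subquadratic memory

Claude

*Autonomous unpublished manuscript*

**Abstract** When a data set does not fit in memory, the cost of dimensionality reduction is governed by the number of passes over the samples. Shi and Wu showed that the trace-ratio problem has a closed-form solution of value 1 if the $n$ samples are linearly independent and the reduced dimension is less than the number $k$ of classes. They also gave two low-storage algorithms for approximating this solution. We determine how far such algorithms can be improved. Let the $d\times n$ data matrix have its singular values in $[1,\kappa]$, and put $\vartheta=\ln\frac{\kappa+1}{\kappa-1}$. Consider a randomized algorithm that reads the samples $p$ times in a fixed worst-case order, keeps $M\ge k^2$ bits, and is otherwise unrestricted. If $M=o(n^2/(k^2p^5))$, then on some data with $k$ equal classes its trace ratio falls short of 1 by at least $(1-o(1))/\cosh^2(p\vartheta)$, with probability $1-o(1)$. A Chebyshev iteration that stores $O(dk)$ numbers matches this bound. Thus, for fixed $k,\kappa,p$ and $d=n\to\infty$, the best guaranteed trace ratio tends to $\tanh^2(p\vartheta)$ for every memory size from a large constant times $n\log n$ up to $o(n^2)$. An analogous lower bound holds for square linear systems. The main tool is a pointer-chasing theorem for products of random orthogonal matrices.

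**Keywords** Dimensionality reduction · Trace-ratio problem · Closed-form solution · Streaming algorithm · Memory lower bound · Pointer chasing

## 1 Introduction

Dimensionality reduction is a routine first step in the recognition of images, video and text. If both the dimension and the number of samples are large, the data may have to be read repeatedly from storage. Two resources then matter: the number of passes and the size of the working memory.

Linear discriminant analysis seeks a projection that separates given classes. Let $X=[\mathbf x_1,\dots,\mathbf x_n]\in\mathbb R^{d\times n}$ hold samples from $k\ge2$ classes, and let $Y\in\{0,1\}^{n\times k}$ be the class indicator matrix. Write $\Pi=I-\mathbf 1\mathbf 1^T/n$, and let $P_Y$ be the orthogonal projector onto $\mathrm{span}\{Y\}$. The total, within-class and between-class scatter matrices are

$$S_T=X\Pi X^T,\qquad S_W=X(I-P_Y)X^T,\qquad S_B=S_T-S_W .$$

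The *trace-ratio problem* is

$$\max_{V\in\mathbb R^{d\times s},\ V^TV=I}\ \rho(V),\qquad \rho(V)=\frac{tr(V^TS_BV)}{tr(V^TS_TV)},\tag{1.1}$$

where we set $\rho(V)=0$ if the denominator vanishes. It is commonly solved by inner-outer iterations (Wang et al. 2007; Ngo et al. 2012) or by subspace methods (Ferrandi et al. 2024).

Shi and Wu (2024) found a closed form for the case in which $X$ has full column rank and $s\le k-1$. Let $\overline Y\in\mathbb R^{n\times s}$ have orthonormal columns that lie in $\mathrm{span}\{Y\}$ and are orthogonal to $\mathbf 1$. Then a solution of

$$X^TF=\overline Y\tag{1.2}$$

spans an optimal subspace, and the optimal value is 1. They proposed two ways to approximate $F$ with little storage. Their Algorithm 2 uses a randomized singular value decomposition (Halko et al. 2011) and needs only a few passes. Their Algorithm 3 applies LSQR (Paige and Saunders 1982), and its number of passes grows with the condition number. Li and Wu (2026) extended the approach to tensors. It is natural to ask whether some method combines few passes, small storage and a nearly optimal trace ratio.

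The lower bounds known to us do not settle this question. One group restricts the operations of the algorithm. The Chebyshev rate is optimal for Krylov methods (Greenbaum 1979), and there are lower bounds for algorithms that see the matrix only through matrix-vector products (Nemirovsky 1992; Braverman et al. 2020; Dereziński et al. 2026). Arjevani and Shamir (2015) bounded the rounds of distributed methods under a structural assumption, and treated unrestricted methods for a single round. However, a pass over the data also permits row-action sweeps, sampling, the construction of preconditioners and arbitrary nonlinear computation.

A second group restricts only memory or communication. Quadratic bounds are known for one-pass regression (Clarkson and Woodruff 2009; Dagan et al. 2019) and for the total communication needed to solve linear systems (Vempala et al. 2020). These do not relate the number of passes to the condition number. Other memory trade-offs concern fresh random samples (Sharan et al. 2019), nonsmooth convex functions (Marsden et al. 2022) or planted structures (Garg et al. 2026).

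In this paper we obtain the sharp answer for passes in a fixed order. Let $T_p$ be the Chebyshev polynomial of degree $p$, and for $\kappa>1$ define

$$\vartheta=\ln\frac{\kappa+1}{\kappa-1},\qquad \tau_p=\frac1{T_p\!\left(\frac{\kappa^2+1}{\kappa^2-1}\right)}=\frac1{\cosh(p\vartheta)} .\tag{1.3}$$

If the singular values of $X$ lie in $[1,\kappa]$, then $p$ passes of a classical iteration give $1-\rho(V)\le\tau_p^2$. We prove that no algorithm with $M\ge k^2$ bits of memory improves on this in the worst case by more than a factor $1-o(1)$, as long as $M=o(n^2/(k^2p^5))$. To our knowledge, this is the first lower bound with the Chebyshev rate for multi-pass algorithms with superlinear memory and unrestricted operations, either for (1.1) or for linear systems.

The proof follows the outline of pointer chasing (Nisan and Wigderson 1993; Guha and McGregor 2008). Ordinary pointers would not suffice, because a table of them fits in nearly linear memory. We replace the tables by random orthogonal matrices and the pointer by a unit vector. A related chain of matrix-vector products over $\mathbb F_2$ was studied on a line network by Langberg et al. (2019), by means of min-entropy. Our new ingredient is a measure of how predictable a real vector is, namely the sum of the leading eigenvalues of its conditional second moment. We show that this quantity grows only additively along the chain.

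Sect. 2 describes the model and relates the trace ratio to residuals of (1.2). Sect. 3 proves the upper and lower bounds. Sect. 4 applies them to the algorithms of Shi and Wu, and Sect. 5 concludes. We assume throughout that $d\ge n$, $1\le s\le k-1$, $p\ge1$ and $\kappa>1$. Table 1 collects the notation.

**Table 1** Notation

| Notation | Description |
|---|---|
| $p$, $M$ | Number of passes and number of bits of memory |
| $\mathscr X_\kappa$ | The $d\times n$ matrices whose $n$ singular values lie in $[1,\kappa]$ |
| $P_{\mathscr F}$ | Orthogonal projector onto the subspace $\mathscr F$ |
| $\Lambda_r(\Sigma)$ | Sum of the $r$ largest eigenvalues of $\Sigma$ |
| $O(m)$ | Orthogonal group with its Haar probability measure, when used as a set |
| $\Vert\cdot\Vert$, $\Vert\cdot\Vert_F$ | Euclidean or spectral norm, and Frobenius norm |

## 2 A streaming model for the trace-ratio problem

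A *$p$-pass, $M$-bit algorithm* reads the labeled samples $p$ times, always in the same order, and has a state in $\{0,1\}^M$. On reading a sample, it replaces the state by an arbitrary measurable function of the old state, the sample, its label, the current pass and position, and a random seed. The output is a function of the final state and the seed.

The parameters $d,n,k,s,\kappa$ and the class sizes are known in advance. Neither the computation time nor the storage of the seed is charged. Matrices such as the Gaussian sketch of a randomized SVD are therefore free.

The following lemma translates between residuals and trace ratios in both directions.

**Lemma 2.1** *Let $0\le t<1$.*

(a) *If $\|X^TF-\overline Y\|\le t$, then $F$ has rank $s$, and an orthonormal basis $V$ of $\mathrm{span}\{F\}$ satisfies $1-\rho(V)\le t^2$.*

(b) *Let $V^TV=I$. If $\|X^T\mathbf f-Y\mathbf a\|\ge t\|Y\mathbf a\|$ for all $\mathbf f\in\mathrm{span}\{V\}$ and $\mathbf a\in\mathbb R^k$, then $1-\rho(V)\ge t^2$.*

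*Proof* For $\mathbf f\in\mathbb R^d$ put $\mathbf z=\Pi X^T\mathbf f$. Since $\mathbf 1\in\mathrm{span}\{Y\}$,

$$\mathbf f^TS_T\mathbf f=\|\mathbf z\|^2,\qquad \mathbf f^TS_W\mathbf f=\|\mathbf z-P_Y\mathbf z\|^2 .$$

(a) Let $\mathbf f=F\mathbf c$ and $\mathbf y=\overline Y\mathbf c$ with $\mathbf c\neq\mathbf 0$. As $\Pi\mathbf y=\mathbf y$, we have $\|\mathbf z-\mathbf y\|\le t\|\mathbf y\|$. Hence $\mathbf z\ne\mathbf 0$ and $\sin\angle(\mathbf z,\mathbf y)\le t$. Because $\mathbf y\in\mathrm{span}\{Y\}$, this gives $\mathbf f^TS_W\mathbf f\le t^2\mathbf f^TS_T\mathbf f$. Now sum over the columns of $V$.

(b) It suffices to show that $\mathbf f^TS_W\mathbf f\ge t^2\mathbf f^TS_T\mathbf f$ on $\mathrm{span}\{V\}$. Put $\mathbf y=P_Y\mathbf z$, which is orthogonal to $\mathbf 1$. The claim is clear if $\mathbf y=\mathbf 0$.

Otherwise, let $c\mathbf z$ be the projection of $\mathbf y$ onto the line through $\mathbf z$, and write $c\mathbf z=X^T(c\mathbf f)-c'\mathbf 1$. The vector $\mathbf y+c'\mathbf 1$ lies in $\mathrm{span}\{Y\}$ and has norm at least $\|\mathbf y\|$. Therefore

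$$\|\mathbf y\|\sin\angle(\mathbf y,\mathbf z)=\|(\mathbf y+c'\mathbf 1)-X^T(c\mathbf f)\|\ge t\|\mathbf y\| .$$

Finally, $\sin^2\angle(\mathbf y,\mathbf z)=\mathbf f^TS_W\mathbf f/\mathbf f^TS_T\mathbf f$. □

**Remark 2.1** Part (a) with $t=0$ recovers the closed form of Shi and Wu. Part (b) places no condition on how $V$ was computed. Our lower bound therefore also covers methods that never form the system (1.2).

## 3 Matching bounds for the trace-ratio problem with limited memory

We begin with an algorithm. We then prove the pointer-chasing theorem, apply it to a linear system, and turn that system into labeled data.

### 3.1 An iteration with nearly linear storage

The following method is Richardson's iteration with Chebyshev parameters (Young 1953), applied to (1.2). It is classical, and we include it to have an upper bound in the model of Sect. 2. The $i$-th row $\overline{\mathbf y}_i^T$ of $\overline Y$ is determined by the label of $\mathbf x_i$ and the class sizes.

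---

**Algorithm 1** A Chebyshev iteration for the trace-ratio problem

**Input:** The stream of labeled samples, $\kappa$, $p$, and a precision $\nu$;
**Output:** An orthonormal matrix $V\in\mathbb R^{d\times s}$;

1. Set $F_0=0$.
2. For $j=1,\dots,p$, put $\theta_j=\frac{\kappa^2+1}2-\frac{\kappa^2-1}2\cos\frac{(2j-1)\pi}{2p}$ and initialize $F_j=F_{j-1}$. For each sample of pass $j$, add $\theta_j^{-1}\mathbf x_i(\overline{\mathbf y}_i^T-\mathbf x_i^TF_{j-1})$ to $F_j$, and round the entries to multiples of $2^{-\nu}$.
3. Return an orthonormal basis of $\mathrm{span}\{F_p\}$.

---

**Theorem 3.1** *Let $0<\xi<1-\tau_p$ and $\nu=\lceil\log_2(p\kappa^{2p+1}d^2/\xi)\rceil$. For every $X\in\mathscr X_\kappa$ and arbitrary class sizes, Algorithm 1 makes $p$ passes, keeps $O\big(ds(p\log(2\kappa)+\log(d/\xi))\big)$ bits, and returns $V$ with*

$$1-\rho(V)\le(\tau_p+\xi)^2 .$$

*Without rounding, $1-\rho(V)\le\tau_p^2$.*

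*Proof* Without rounding,

$$\overline Y-X^TF_p=\prod_{j=1}^p\big(I-\theta_j^{-1}X^TX\big)\overline Y=\tau_p\,T_p\!\left(\frac{(\kappa^2+1)I-2X^TX}{\kappa^2-1}\right)\overline Y ,$$

and this matrix has norm at most $\tau_p$.

Rounding contributes an error of norm at most $n\sqrt{ds}\,2^{-\nu}\le d^22^{-\nu}$ in each pass. Since $\theta_j\in[1,\kappa^2]$, we have $\|I-\theta_j^{-1}XX^T\|\le\kappa^2$. Thus $X^TF_p$ changes by at most $p\kappa^{2p+1}d^22^{-\nu}\le\xi$, and Lemma 2.1(a) applies.

If $\|F_{j-1}\|\le u$ with $u\ge1$, then every value of $F_j$ during pass $j$ has norm at most $u+\kappa(1+\kappa u)+1\le4\kappa^2u$. All stored entries are therefore at most $(2\kappa)^{2p}$ in absolute value. Only two $d\times s$ matrices are stored at a time, which gives the memory bound. □

### 3.2 Chasing a vector through random orthogonal matrices

We want to show that $U_L\cdots U_1\mathbf v_0$ is hard to predict if the matrices are met in an unfavorable order. The analysis has two parts.

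(i) *First, we show that a matrix about which little is known cannot make a vector much more predictable.*

**Lemma 3.1** *Let $1\le r<m$. Let $(\mathbf v,\mathscr F)$ be a random pair consisting of a unit vector in $\mathbb R^m$ and a subspace of dimension at most $r$. Let $U$ be independent of this pair, with the Haar distribution conditioned on a set $R\subset O(m)$ of measure $\mu>0$. Then*

$$\mathbb E\|P_{\mathscr F}U\mathbf v\|^2\le\Lambda_r(\mathbb E\,\mathbf v\mathbf v^T)+\frac{6r+12r^{-1}\ln(1/\mu)}{m-r}.$$

*Proof* Let $\mathscr K$ be spanned by $r$ leading eigenvectors of $\Sigma=\mathbb E\,\mathbf v\mathbf v^T$. Write $\mathbf v=\mathbf v'+\mathbf w$ with $\mathbf v'\in\mathscr K$ and $\mathbf w\perp\mathscr K$. Since $tr(\Sigma)=1$,

$$\mathbb E\|\mathbf v'\|^2=\Lambda_r(\Sigma),\qquad \|\mathbb E\,\mathbf w\mathbf w^T\|\le 1/r .$$

For $U\in O(m)$, let $\mathscr F_U$ be the orthogonal projection of $\mathscr F$ onto $(U\mathscr K)^\perp$. It has dimension at most $r$, and $\mathscr F\subset U\mathscr K\oplus\mathscr F_U$. Hence

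$$\|P_{\mathscr F}U\mathbf v\|^2\le\|\mathbf v'\|^2+\|P_{\mathscr F_U}U\mathbf w\|^2 .\tag{3.1}$$

Let $\psi(U)$ be the expectation of the last term over $(\mathbf v,\mathscr F)$, with $U$ held fixed.

We bound an exponential moment of $\psi$ under the unconditioned Haar measure. Fix the restriction of $U$ to $\mathscr K$. Then $\mathscr F_U$ depends only on $\mathscr F$. In orthonormal bases of $\mathscr K^\perp$ and $(U\mathscr K)^\perp$, the remaining part of $U$ is a Haar matrix $W\in O(m')$, where $m'=m-r$. In these bases,

$$\psi(U)=\mathrm{vec}(W)^TD\,\mathrm{vec}(W),\qquad D=\mathbb E\big[\mathbf w\mathbf w^T\otimes P_{\mathscr F_U}\big].$$

Here $0\preceq D\preceq(\mathbb E\,\mathbf w\mathbf w^T)\otimes I\preceq I/r$ and $tr(D)\le r$.

We now use a standard comparison with Gaussian matrices; see, e.g., Tropp (2012). A standard Gaussian $m'\times m'$ matrix has the polar decomposition $G=WH$, where $W$ is Haar and independent of $H$, and $\mathbb EH=aI$ by orthogonal invariance. We have $\mathbb E\,tr(H^2)=m'^2$ and $\mathbb E\,tr(H^4)=m'^2(2m'+1)$. Hölder's inequality gives

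$$(\mathbb E\,tr(H^2))^3\le(\mathbb E\,tr(H))^2\,\mathbb E\,tr(H^4),$$

so that $a^2\ge m'^2/(2m'+1)\ge m'/3$. Since $\mathbb E[G\mid W]=aW$, Jensen's inequality yields

$$\mathbb E\exp\Big(\frac{rm'}{12}\psi\Big)\le\mathbb E\exp\Big(\frac r4\mathrm{vec}(G)^TD\,\mathrm{vec}(G)\Big)=\det\Big(I-\frac r2D\Big)^{-1/2}\le e^{r^2/2}.$$

In the last step we used $(1-x)^{-1/2}\le e^x$ for $0\le x\le1/2$. The bound does not depend on the restriction of $U$ to $\mathscr K$, so it holds for a Haar matrix $U$.

Conditioning on $R$ multiplies this exponential moment by at most $1/\mu$. By Jensen's inequality again,

$$\mathbb E[\psi\mid R]\le\frac{12}{rm'}\Big(\frac{r^2}2+\ln\frac1\mu\Big).$$

Together with (3.1), this proves the lemma. □

(ii) *Second, we apply the lemma along a communication protocol.*

Let $U_1,\dots,U_L\in O(m)$ be independent Haar matrices, where $L\ge2$, and let player $j$ hold $U_j$. The players write messages of prescribed lengths on a common board, and the order of speakers is prescribed. Each message is a measurable function of the speaker's matrix, the earlier messages and a shared random seed.

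**Theorem 3.2** *Suppose that each player writes at most $b$ bits in total, and that $1,2,\dots,L$ is not a subsequence of the order of speakers. Let $r\ge\max\{1,\sqrt b\}$ be an integer, and let $\mathscr F\subset\mathbb R^m$ be a subspace of dimension at most $r$ determined by the board and the seed. Then every fixed unit vector $\mathbf v_0$ satisfies*

$$\mathbb E\|P_{\mathscr F}U_L\cdots U_1\mathbf v_0\|^2\le\frac{15Lr}{m}.$$

*Proof* We may fix the seed. We may also assume $r\le m/30$, as the bound is trivial otherwise. Put $\mathbf v_j=U_j\mathbf v_{j-1}$, and let $K$ be the number of messages.

Set $t_0=0$. Let $t_j$ be the first time after $t_{j-1}$ at which player $j$ speaks, with $t_j=K+1$ if there is no such time. By hypothesis, $t_L=K+1$. Let the history $\mathcal H_j$ consist of the messages before time $t_j$ and the vectors $\mathbf v_1,\dots,\mathbf v_{j-1}$. Define

$$\Phi_j=\mathbb E\,\Lambda_r\big(\mathbb E[\mathbf v_j\mathbf v_j^T\mid\mathcal H_j]\big).$$

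This is the largest value of $\mathbb E\|P_{\mathscr G}\mathbf v_j\|^2$ over subspaces $\mathscr G$ of dimension at most $r$ that are determined by $\mathcal H_j$. Since $\mathcal H_L$ contains the whole board, it suffices to bound $\Phi_L$.

Player 1 is silent before $t_1$. Hence $\mathbf v_1$ is uniform on the sphere given $\mathcal H_1$, and $\Phi_1=r/m$.

Now let $1\le j<L$. The inputs that produce a given list of messages before $t_j$ form a product set $R_1\times\dots\times R_L$. The vectors in $\mathcal H_j$ depend only on $U_1,\dots,U_{j-1}$. Consequently, given $\mathcal H_j$, the matrix $U_{j+1}$ is independent of all the other matrices, and it is Haar conditioned on $R_{j+1}$. Let $\mu$ be the measure of $R_{j+1}$. We claim that

$$\mathbb E\ln(1/\mu)\le b\ln2 .\tag{3.2}$$

To see this, fix all matrices except $U_{j+1}$. The list of messages is then determined by those of player $j+1$, so it takes at most $2^b$ values. Each value that occurs has probability equal to the corresponding $\mu$. Thus the conditional mean of $\ln(1/\mu)$ is the entropy of a variable with at most $2^b$ values, and (3.2) follows.

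The history $\mathcal H_{j+1}$ adds to $\mathcal H_j$ the vector $\mathbf v_j$ and the messages at times $t_j,\dots,t_{j+1}-1$. None of these messages is written by player $j+1$. Given $\mathcal H_j$, the added data are therefore functions of the matrices other than $U_{j+1}$.

It follows that, for any subspace $\mathscr G$ determined by $\mathcal H_{j+1}$, the pair $(\mathbf v_j,\mathscr G)$ is independent of $U_{j+1}$ given $\mathcal H_j$. We apply Lemma 3.1 conditionally on $\mathcal H_j$ and take expectations. By (3.2) and $b\le r^2$,

$$\Phi_{j+1}\le\Phi_j+\frac{(6+12\ln2)\,r}{m-r}\le\Phi_j+\frac{15r}m .$$

Summing over $j$ completes the proof. □

**Remark 3.1** The coefficient of $\Lambda_r$ in Lemma 3.1 is exactly 1. A larger constant would compound along the chain and would limit the argument to $O(\log m)$ players.

### 3.3 A hard linear system

Put $L=p+1$. We first need a small matrix on which the Chebyshev bound is attained. The construction by extremal points is classical (Greenbaum 1979; Nemirovsky 1992), and we prove the form that we use.

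**Lemma 3.2** *There are an upper bidiagonal matrix $B\in\mathbb R^{L\times L}$ with singular values in $[1,\kappa]$, a unit vector $\mathbf h\in\mathbb R^L$ and a scalar $\gamma$ such that $h_1=\tau_p$ and $B\mathbf h=\gamma\mathbf e_L$.*

*Proof* Let $1=\lambda_0<\dots<\lambda_p=\kappa^2$ be the points at which $T_p\big(\frac{\kappa^2+1-2\lambda}{\kappa^2-1}\big)$ takes the values $(-1)^i$. Let $\varphi_0,\dots,\varphi_p$ be the Lagrange polynomials of these nodes. The number $\varphi_i(0)$ has sign $(-1)^i$, so interpolation at $0$ gives $\sum_i|\varphi_i(0)|=1/\tau_p$.

Define unit vectors $\mathbf u$ and $\mathbf g$ by $u_i=(\tau_p|\varphi_i(0)|)^{1/2}$ and $g_i=(-1)^iu_i$, and let $A=\mathrm{diag}(\lambda_0,\dots,\lambda_p)$. Interpolating monomials gives

$$\mathbf g^T\mathbf u=\tau_p,\qquad \mathbf g^TA^j\mathbf u=\tau_p\sum_i\varphi_i(0)\lambda_i^j=0\quad(1\le j\le p).\tag{3.3}$$

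The nodes are distinct and $\mathbf u$ has no zero entry, so $\mathbf u,A\mathbf u,\dots,A^p\mathbf u$ are linearly independent. Orthonormalizing them in this order gives an orthogonal matrix $Z$ with $Z\mathbf e_1=\mathbf u$ for which $Z^TAZ$ is tridiagonal. Its Cholesky factorization is $B^TB$, where $B$ is upper bidiagonal with singular values $\sqrt{\lambda_i}$.

Let $\mathbf h=Z^T\mathbf g$. By (3.3), $h_1=\tau_p$ and the first $p$ entries of $B^TB\mathbf h=Z^TA\mathbf g$ vanish. Since $B^T$ is lower triangular and invertible, the first $p$ entries of $B\mathbf h$ vanish as well. □

Let $\alpha_j=B_{jj}$ and $\beta_j=B_{j-1,j}$. For $U_1,\dots,U_L\in O(m)$, define

$$C=\begin{bmatrix}\alpha_1U_1&\beta_2I&&\\&\alpha_2U_2&\ddots&\\&&\ddots&\beta_LI\\&&&\alpha_LU_L\end{bmatrix}\in\mathbb R^{Lm\times Lm}.\tag{3.4}$$

Its $j$-th block column depends only on $U_j$. With $Q_0=I$ and $Q_j=U_j\cdots U_1$, we have

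$$C=\mathrm{diag}(Q_1,\dots,Q_L)\,(B\otimes I)\,\mathrm{diag}(Q_0,\dots,Q_{L-1})^T .$$

Hence the singular values of $C$ lie in $[1,\kappa]$.

The matrix $\widehat H$ obtained by stacking $h_1Q_0,\dots,h_LQ_{L-1}$ has orthonormal columns. By Lemma 3.2, all blocks of $C\widehat H$ vanish except the last, which is $\gamma Q_L$. Let $\mathbf f=(\mathbf f_1,\dots,\mathbf f_L)$ and $\mathbf y=(\mathbf y_1,\mathbf 0,\dots,\mathbf 0)$. Then

$$\widehat H^T(\mathbf y-C^T\mathbf f)=\tau_p\mathbf y_1-\gamma Q_L^T\mathbf f_L .$$

Therefore, for every subspace $\mathscr F\subset\mathbb R^m$ containing $\mathbf f_L$,

$$\|C^T\mathbf f-\mathbf y\|^2\ge\tau_p^2\big(\|\mathbf y_1\|^2-\|P_{\mathscr F}Q_L\mathbf y_1\|^2\big).\tag{3.5}$$

To beat the Chebyshev bound, an algorithm must thus find a vector correlated with $Q_L\mathbf y_1$. This gives the following result for linear systems whose equations are read one at a time.

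**Theorem 3.3** *Let $M\ge1$ and $m=\lfloor n/(p+1)\rfloor\ge1$. There are a fixed unit vector $\mathbf y$ and a random $n\times n$ matrix $X$ with singular values in $[1,\kappa]$ such that the output $\mathbf f$ of every $p$-pass, $M$-bit algorithm reading the columns of $X$ satisfies*

$$\mathbb E\|X^T\mathbf f-\mathbf y\|^2\ge\tau_p^2\left(1-\frac{15(p+1)\lceil\sqrt{pM}\,\rceil}{m}\right).$$

*Proof* Take $\mathrm{diag}(C,I)$ with independent Haar matrices $U_j$, and let $\mathbf y$ be a unit vector supported on the first block. Reorder the equations so that the identity columns arrive first, followed by the block columns $L,L-1,\dots,1$.

Player $j$ simulates the algorithm on block $j$ and then writes its state on the board. Player $L$ also handles the identity columns. Each player writes $pM$ bits in total.

The order of speakers is $L,\dots,1$, repeated $p$ times. An increasing subsequence contains at most one term from each repetition, so $1,\dots,p+1$ is not a subsequence. Now apply Theorem 3.2 with $\mathscr F=\mathrm{span}\{\mathbf f_L\}$, and use (3.5). □

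### 3.4 A hard data set for the trace-ratio problem

The right-hand side in Theorem 3.3 is supported on one block, whereas class indicators involve all the samples. Moreover, an algorithm for (1.1) is free to choose which combinations of class indicators it fits. We overcome both difficulties by placing almost all samples in the first block and making the other blocks orthogonal to every class indicator.

**Theorem 3.4** *Let $0<\eta<1$, let $k$ divide $n$, and suppose that*

$$n\ge360\,\eta^{-3}\,k\,p^{5/2}\max\{\sqrt M,k\}.\tag{3.6}$$

*For every $d\ge n$ there are a fixed labeling with $k$ equal classes and a random matrix $X\in\mathscr X_\kappa$ with the following property. For every $s\le k-1$, the output $V$ of every $p$-pass, $M$-bit algorithm satisfies*

$$1-\rho(V)\ge(1-\eta)\,\tau_p^2$$

*with probability at least $1-\eta$ over $X$ and the seed. The optimal value of (1.1) is 1 for every such $X$.*

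*Proof* Additional memory can only help, so we may assume $M\ge k^2$. Put

$$N=\frac nk,\qquad w=\Big\lfloor\frac{\eta N}{2p}\Big\rfloor,\qquad m=k(w-1),\qquad N_1=N-pw .$$

By (3.6), $\eta N/(2p)\ge4$. Consequently,

$$m\ge\frac{\eta n}{4p},\qquad N_1\ge\Big(1-\frac\eta2\Big)N\ge w .\tag{3.7}$$

(i) *First, we construct the data.* Divide the samples into $L=p+1$ blocks. Block 1 has $N_1$ samples of each class, and every other block has $w$ samples of each class. Within a block, the samples are grouped by class.

Choose $Z_1\in\mathbb R^{N_1\times(w-1)}$ with orthonormal columns, the first of which is $\mathbf 1/\sqrt{N_1}$. For $j\ge2$, choose $Z_j\in\mathbb R^{w\times(w-1)}$ with orthonormal columns orthogonal to $\mathbf 1$. Set

$$E=\mathrm{diag}(I_k\otimes Z_1,\dots,I_k\otimes Z_L)\in\mathbb R^{n\times Lm},\qquad J=I_k\otimes\mathbf e_1\in\mathbb R^{m\times k}.$$

Both matrices have orthonormal columns, and for every $\mathbf a\in\mathbb R^k$,

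$$E^TY\mathbf a=\big(\sqrt{N_1}\,J\mathbf a,\ \mathbf 0,\dots,\mathbf 0\big).\tag{3.8}$$

Complete $E$ to an orthogonal matrix $[E,E_\perp]$. With $C$ from (3.4) and independent Haar matrices $U_j$, define

$$X=\begin{bmatrix}CE^T\\E_\perp^T\\0\end{bmatrix}\in\mathbb R^{d\times n}.$$

The singular values of $X$ are those of $C$ together with ones. Thus $X\in\mathscr X_\kappa$, and the optimal value is 1 by Lemma 2.1(a). The samples in block $j$ depend only on $U_j$. We present the blocks in the order $L,L-1,\dots,1$.

(ii) *Second, we bound the information in the output.* Let $\mathscr F\subset\mathbb R^m$ be spanned by the columns of the submatrix of $V$ in rows $pm+1,\dots,Lm$. Put

$$\Theta=\|P_{\mathscr F}Q_LJ\|_F^2,\qquad r=\lceil\sqrt{pM}\,\rceil .$$

Since $\sqrt{pM}\ge k\ge2$, we have $\dim\mathscr F\le s\le r\le\frac32\sqrt{pM}$.

As in the proof of Theorem 3.3, the algorithm yields a protocol that satisfies the hypotheses of Theorem 3.2 with $b=pM$. Apply that theorem to each of the $k$ columns of $J$. Using $L\le2p$, (3.7) and (3.6), we obtain

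$$\mathbb E\,\Theta\le\frac{15kLr}{m}\le\frac{180\,k\,p^{5/2}\sqrt M}{\eta n}\le\frac{\eta^2}2 .$$

By Markov's inequality, $\Theta\le\eta/2$ with probability at least $1-\eta$.

(iii) *Third, we pass to the trace ratio.* Suppose that $\Theta\le\eta/2$. Let $\mathbf f\in\mathrm{span}\{V\}$ and $\mathbf a\in\mathbb R^k$, and let $\mathbf f'$ consist of the first $Lm$ entries of $\mathbf f$. Then $E^TX^T\mathbf f=C^T\mathbf f'$, and the last block of $\mathbf f'$ lies in $\mathscr F$. By (3.8) and (3.5),

$$\begin{aligned}\|X^T\mathbf f-Y\mathbf a\|^2&\ge\|C^T\mathbf f'-E^TY\mathbf a\|^2\\&\ge\tau_p^2N_1\big(\|\mathbf a\|^2-\|P_{\mathscr F}Q_LJ\mathbf a\|^2\big)\\&\ge\tau_p^2N_1(1-\Theta)\|\mathbf a\|^2\\&\ge(1-\eta)\,\tau_p^2\,\|Y\mathbf a\|^2 .\end{aligned}\tag{3.9}$$

In the last step we used (3.7) and $\|Y\mathbf a\|^2=N\|\mathbf a\|^2$. Lemma 2.1(b) completes the proof. □

Combining the two bounds determines the limiting worst-case value.

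**Corollary 3.1** *Fix $k,s,\kappa,p$, and let $d=n\to\infty$ through multiples of $k$. Suppose that $c\,n\log n\le M=o(n^2)$, where $c$ is a sufficiently large constant depending on the fixed parameters. Then*

$$\sup_{\text{algorithms}}\ \inf_{\text{data}}\ \mathbb E\,\rho(V)\ \longrightarrow\ \tanh^2\!\Big(p\ln\frac{\kappa+1}{\kappa-1}\Big).$$

*Here the supremum is over $p$-pass, $M$-bit algorithms, and the infimum is over ordered data sets $X\in\mathscr X_\kappa$ with $k$ equal classes.*

*Proof* Theorem 3.1 with $\xi=1/n$ shows that the lower limit is at least $1-\tau_p^2$. For each fixed $\eta$, condition (3.6) holds for large $n$. Theorem 3.4 then gives $\mathbb E(1-\rho(V))\ge(1-\eta)^2\tau_p^2$ on average over $X$, and hence for some $X$. Let $\eta\to0$ and note that $1-\tau_p^2=\tanh^2(p\vartheta)$. □

**Remark 3.2** The exponent 2 in the memory condition is best possible. With $O(n^2\log n)$ bits, one pass suffices to store a rounded copy of $X$. Solving (1.2) for this copy gives trace ratio $1-o(1)$ by Lemma 2.1(a).

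**Remark 3.3** The lower bound does not rely on infinitely precise inputs. Round the entries so that $X$ changes to $\widetilde X$ with $\|\widetilde X-X\|\le\xi\le1/2$. Block $j$ still depends only on $U_j$, so step (ii) is unchanged, and the singular values lie in $[1-\xi,\kappa+\xi]$.

If $\|\widetilde X^T\mathbf f-Y\mathbf a\|\le\|Y\mathbf a\|$, then the first $n$ entries of $\mathbf f$ have norm at most $4\|Y\mathbf a\|$. Hence (3.9) holds for $\widetilde X$ with $\sqrt{1-\eta}\,\tau_p$ reduced by $4\xi$, provided that the result is positive. Entries with $O(\log(n/(\eta\tau_p)))$ fractional bits therefore suffice, at the cost of a further factor $1-\eta$ in the bound.

**Remark 3.4** Suppose that each pass may run forward or backward, with the directions fixed in advance. Use the construction with $2p$ in place of $p$, and store all odd blocks before all even blocks. Consecutive terms of $1,2,\dots,2p+1$ have opposite parity, so a pass supplies at most two terms of this subsequence. Theorem 3.4 therefore holds for such algorithms with $p$ replaced by $2p$ in both the hypothesis and the conclusion.

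## 4 Examples

In this section we apply the bounds to the two algorithms of Shi and Wu (2024). The examples are consequences of the theorems, and no numerical experiments are reported.

**Example 1** Their Algorithm 3 solves the columns of (1.2) by LSQR. In exact arithmetic, this is the conjugate gradient method for $XX^T\mathbf f=X\overline{\mathbf y}$, whose $p$-th iterate can be formed in $p+1$ passes. This iterate minimizes the residual over a Krylov space that contains the corresponding column of the unrounded matrix $F_p$ of Algorithm 1. Hence $\|X^TF-\overline Y\|\le\sqrt s\,\tau_p$. By Lemma 2.1(a), a trace ratio of at least $1-\varepsilon$ is reached within

$$1+\left\lceil\frac{\operatorname{arccosh}\sqrt{s/\varepsilon}}{\vartheta}\right\rceil$$

passes.

Conversely, let $0<\varepsilon<1-\eta$, and suppose that an algorithm reaches this value with probability greater than $\eta$ on every input. If $k$ divides $n$ and (3.6) holds, then Theorem 3.4 forces

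$$p\ge\frac{\operatorname{arccosh}\sqrt{(1-\eta)/\varepsilon}}{\vartheta}.$$

For fixed $s$ and $\eta$, both expressions are asymptotic to $\frac\kappa4\ln\frac1\varepsilon$ as $\kappa\to\infty$ and $\varepsilon\to0$. In this memory range, the worst-case number of passes of their Algorithm 3 cannot be improved even in its leading constant.

**Example 2** Their Algorithm 2 with $q$ power steps can be carried out in $q+2$ passes. With a sketch of $\ell$ columns it stores $O(d\ell)$ numbers. Consider any finite-precision implementation or modification of it that makes $q+2$ passes and satisfies (3.6). Since $\vartheta\le2/(\kappa-1)$, its output on the data of Theorem 3.4 satisfies

$$\rho(V)\le\tanh^2\big((q+2)\vartheta\big)+\eta\le\frac{4(q+2)^2}{(\kappa-1)^2}+\eta$$

with probability at least $1-\eta$. Changing the sketch, using the labels in the range finder, or adding a preconditioner cannot remove this limit within the same resources.

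**Example 3** For $\kappa=100$, the limiting value in Corollary 3.1 is approximately $0.006$, $0.144$, $0.580$ and $0.990$ after $4$, $20$, $50$ and $150$ passes, respectively. These are asymptotic worst-case values. Condition (3.6) is not met by data sets of the sizes used by Shi and Wu, and our results do not contradict the recognition rates that they report.

## 5 Concluding remarks

The closed form of Shi and Wu reduces the undersampled trace-ratio problem to a linear system. We have shown that, for passes in a fixed worst-case order and memory satisfying (3.6), the problem is as hard as the Chebyshev bound for that system suggests. For fixed $k$, $\kappa$ and $p$, and $d=n\to\infty$, increasing the memory from order $n\log n$ to any $o(n^2)$ leaves the limiting guarantee $\tanh^2(p\vartheta)$ unchanged.

Two questions remain open. First, we do not claim that the factor $k^2p^5$ in the memory condition is optimal, and the trade-off for larger memory is undetermined. Second, our construction depends on the order of the samples. The system (3.4) can be solved in one sweep if its blocks arrive in increasing order, so a different construction would be needed for algorithms with random access to the samples. We also prove nothing about randomly shuffled streams.
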